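# Strong Coordination with Limited Common Randomness Can Favor a Mismatched Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether agents whose target actions form a Markov chain, or a Markov tree, should communicate along that chain or tree. One agent's actions are given, local randomness is free, and the cost of strong coordination is the sum of the link rates. For any $m\ge3$ agents and any finite positive rate of common randomness, we construct Markov chains for which the matched line costs arbitrarily close to $m-1$ times as much as a reordered line. No connected network can lose a larger factor. Moreover, every ordering that starts at the informed agent is the unique best such ordering for some chain. We also determine the trees on which matching is optimal for all Markov targets. At a finite positive rate of common randomness, they are the stars centered at the informed agent. With unlimited common randomness, they are the trees that branch only at that agent.

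## I. Introduction

Strong coordination requires the agents of a network to produce action sequences that are close in total variation to independent samples of a target distribution [1]. When the links can be chosen, it is natural to place them where the target has its direct dependencies. Bloch and Kliewer [2] proposed this design rule after comparing two lines of three agents. They showed that if $X_1-X_2-X_3$ is a Markov chain and common randomness is unlimited, the order $1,2,3$ never costs more than the order $1,3,2$.

Much of the related work characterizes the rates of a fixed network. For one link, the tradeoff between communication and common randomness is known [3]. Lines of any length are solved under a secrecy constraint in [4]. The closest work to ours, by Vellambi, Kliewer and Bloch [5], solves the line with sufficient common randomness and the matched Markov line with none. Achievable rates of line, broadcast and relay schemes for three agents are compared in [6]. To our knowledge, none of these works gives a Markov target for which another network beats the matched one.

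In this paper, we determine how far the design rule extends on trees when the agents share randomness. At a finite positive rate of common randomness, a Markov chain can behave as if Agent 1 had to deliver a private message of any prescribed relative size to each other agent. The Markov order therefore places no restriction on the best order of communication. With unlimited common randomness, the rule holds on lines that start at Agent 1, but it fails for some target as soon as the tree branches at another agent.

## II. Problem Statement and Main Results

### A. Motivating scenario

Consider $m$ agents posted along a border. Agent 1 reacts to its environment, and every other agent should appear to react only to its predecessor. A satellite supplies common random bits at a limited rate.

If this supply is tight, the agents must agree on which parts of their actions to draw from it. In our examples, the economical choice depends on a feature $J$ of Agent 1's action. The intermediate agents can follow this choice while learning little about $J$, because $J$ is hidden among decoys. The last agent's action lists the decoys, so that agent cannot follow the choice without learning $J$. The matched line then carries $J$ over every link, although only the last agent needs it.

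### B. Problem setting and main results

Logarithms are in base two, and $[m]\triangleq\{1,\dots,m\}$. The target $q$ is the distribution of $X=(X_1,\dots,X_m)$ on finite alphabets. The network is a connected graph $G$ on $[m]$, and $d_G(i)$ is the distance from Agent 1 to Agent $i$. Agent 1 observes an i.i.d. sequence $X_1^n$ with marginal $q_{X_1}$.

**Definition 1.** A coordination code of length $n$ on $G$ consists of:

- uniform common randomness $M_0\in\mathcal M_0$ and unlimited local randomness at each agent, independent of each other and of $X_1^n$;
- a fixed finite schedule of messages $M_t\in\mathcal M_t$, $t\geq1$, each sent over one edge and computed from what its sender has observed so far;
- for each $i\ge2$, an actuator that computes $X_i^n$ from the observations of Agent $i$.

The line codes of [2], with randomized encoders and actuators, are a special case. A sum rate $R$ is achievable with common randomness rate $R_0$ if some sequence of codes satisfies
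$$\limsup_n\frac1n\sum_{t\ge1}\log|\mathcal M_t|\le R,\qquad \limsup_n\frac1n\log|\mathcal M_0|\le R_0,$$
and the law of $X^n$ approaches $q^{\otimes n}$ in total variation. For $R_0=\infty$, we allow $M_0$ to have any distribution. We denote the least achievable sum rate by $R_G(q,R_0)$, and by $R_*(q,R_0)$ when $G$ is complete.

**Theorem 1.** *Let $m\ge3$, $0<R_0<\infty$, $r_2,\dots,r_m\ge0$ and $\epsilon>0$. There exist a target $q$, under which $X_1-X_2-\cdots-X_m$ is a Markov chain, and a scale $\lambda>0$ such that, for every connected graph $G$ on $[m]$,*
$$\left|\frac{R_G(q,R_0)}{\lambda}-\sum_{i=2}^m r_i\,d_G(i)\right|\le\epsilon .$$

Now let $T$ be a tree on $[m]$ rooted at Agent 1. We say that $q$ is *Markov on $T$* if $q(x)=q(x_1)\prod_{i\ge2}q(x_i|x_{\mathrm{parent}(i)})$. We say that *matching is optimal on $T$* at rate $R_0$ if $R_T(q,R_0)=R_*(q,R_0)$ for every such $q$.

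**Theorem 2.**

*(a) For each $0<R_0<\infty$, matching is optimal on $T$ if and only if all other agents are children of Agent 1.*

*(b) For $R_0=\infty$, matching is optimal on $T$ if and only if every agent other than Agent 1 has at most one child.*

The proofs are given in Sections III and IV. The target in Theorem 1 depends on $R_0$, its alphabets are large, and $\lambda$ is small compared with $R_0$. The gap behind Theorem 2(b) is about $0.08$ bit per action, and we do not determine the worst ratio in that regime.

### C. Applications

**Corollary 1.** *Fix $m\ge3$ and $0<R_0<\infty$.*

*(a) Among the lines that start at Agent 1, each is the unique cheapest one for some Markov chain $X_1-\cdots-X_m$.*

*(b) For every $\epsilon>0$, there is such a chain for which the line $1,2,\dots,m$ costs more than $m-1-\epsilon$ times the line $1,m,2,\dots,m-1$.*

*(c) For every target $q$ and connected graph $G$, we have $R_G(q,R_0)\le(m-1)R_*(q,R_0)$.*

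*Proof.* For (a), apply Theorem 1 with weights that decrease strictly along the desired line, and use the rearrangement inequality. For (b), take $r_m=1$ and all other weights zero.

For (c), Agent 1 simulates an entire code for the complete graph and sends its transcript along a spanning tree of $G$. Given $M_0$ and the transcript, the action sequences of the original code are independent (see Section IV-A). Each other agent can therefore sample its own sequence locally. ∎

**Insight 1: The matched line can lose the largest possible factor.** For $m=3$, the better network in Corollary 1(b) is the swapped line considered in [2]. It saves almost half of the communication, even if the matched line is used interactively.

**Insight 2: The target alone does not determine the best topology.** By Theorem 2(b), the matched line is optimal for the same chains when common randomness is unlimited.

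## III. Achievability Proofs

We use two known coding theorems.

- **(F1)** [3] If $X_1-U-X_2$, a single link achieves strong coordination whenever $R\ge\mathbb I(X_1;U)$ and $R+R_0\ge\mathbb I(X_1X_2;U)$.
- **(F2)** [2], [4], [5] With unlimited common randomness, the one-way line $1,\dots,m$ achieves strong coordination with rate $\mathbb I(X_1;X_i\cdots X_m)$ on the link into Agent $i$, simultaneously for all $i\geq2$.

### A. A building block

Fix integers $s\ge3$, $k\ge1$, $N\ge1$ and a power of two $g\ge2$. Let $\sigma\triangleq s\bmod2$. The block involves Agents $1,\dots,s$ and has $k$ *tracks*. All vectors and matrices are over $\mathbb F_2$.

Draw independently a uniform track $J\in[k]$, a uniform row vector $Y\in\mathbb F_2^N$, and a set of *decoys* $D\subseteq[k]$ that contains each track independently with probability $1/g$. Given these, draw independent uniform $w_{ij}\times N$ matrices $Z_{ij}$ for $2\le i\le s$ and $j\in[k]$, where
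$$w_{2j}=2+\sigma,\qquad w_{ij}=4\quad(2<i<s),\qquad w_{sj}=\begin{cases}2+\mathbf 1\{j\in D\},&s\text{ odd},\\ 2+\mathbf 1\{j\notin D\},&s\text{ even}.\end{cases}$$
Thus each edge of the path $2,\dots,s$ contributes two rows to each of its endpoints, and the two ends of the path may have an *extra* row.

With $A_{ij}\triangleq Z_{ij}Z_{i-1,j}^{\mathsf T}$, the actions are
$$X_1=(J,Y,Z_{2J}Y^{\mathsf T}),\qquad X_2=(Z_{2j})_{j},\qquad X_i=(Z_{ij},A_{ij})_{j}\quad(3\le i\le s),$$
except that $X_s$ also contains $D$. The action $X_1$ is a function of $X_2$ and fresh randomness, and each $X_i$ with $i\ge3$ is a function of $X_{i-1}$ and fresh randomness. The actions therefore form a Markov chain. Set
$$c_s\triangleq2(s-2)k+\mathbb E\big(\sigma|D|+\mathbf 1\{J\notin D\}\big).$$

**Lemma 1.** *Given $X_1$, the other actions can be generated exactly if Agent 1 sends $J$ to Agent $s$ and one message of entropy at most $\log g+6$ to all agents. The scheme reads on average at most $c_sN+\kappa$ common random bits, where $\kappa$ does not depend on $N$.*

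*Proof.* The scheme has four steps.

1. The agents read a uniform coloring $\chi:[k]\to[g]$ from the common bits. Agent 1 announces $\chi(J)$, so that everyone knows the color class $S$ of $J$. It sets $D=S$ with probability $1/g$ and $D=S\setminus\{J\}$ otherwise, and announces which case occurred. Then $D$ has the required law and is independent of $X_1$. Agent $s$ recovers $D$ from $J$.

2. Call $Z_{ij}$ *public* if $j\in S$ and $i$ is even, or if $j\notin S$ and $i$ is odd. Call it *private* otherwise. The public matrices are read from the common bits. Their sizes are known to everyone unless $s$ is even and $J\notin D$. In that case, the agents read two rows for each $Z_{sj}$ with $j\in S$, then read one further row and append it to all of these matrices. After Step 4, Agent $s$ deletes this row, and the corresponding row of $A_{sj}$, from every track in $S\setminus\{J\}$.

3. Agent 1 announces the position of the first nonzero entry of $Y$. It also announces the difference $e$ between the last component of $X_1$ and the current value of $Z_{2J}Y^{\mathsf T}$. Everyone adds $e$ to that column of $Z_{2j}$ for *every* $j\in S$. Nothing is changed if $Y=0$. Given $(X_1,S,D)$, the matrix $Z_{2J}$ is now uniform subject to the required equation. The other shifted matrices remain uniform and independent.

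4. If $Z_{ij}$ is private and $i<s$, then $Z_{i+1,j}$ is public. The agents use common bits to draw $A_{i+1,j}$ from the law of $Z_{i+1,j}Z^{\mathsf T}$ for uniform $Z$. This law is uniform on a subspace, so 16 bits suffice. Agent $i$ then draws $Z_{ij}$ uniformly among the matrices that give this product. As a result, $Z_{ij}$ is uniform and independent of the other matrices. Agent $s$ draws its private matrices uniformly. Each remaining product $A_{ij}$ is computed by Agent $i$ from its private matrix and the public $Z_{i-1,j}$.

The actions have the target law. The announcements have entropy at most $\log g+1+2+3$.

In each track, every edge of the path $2,\dots,s$ has exactly one public endpoint, which accounts for $2(s-2)k$ public rows in total. The number of extra rows read is $|S|=|D|+\mathbf 1\{J\notin D\}$ for odd $s$, and $\mathbf 1\{J\notin D\}$ for even $s$. All other uses of common bits are bounded independently of $N$. ∎

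### B. The upper bound in Theorem 1

Let $\ell$ be a large power of two, and put $k_s\triangleq\lceil2^{\ell r_s}\rceil$. Let $q^\circ$ be the product of the following independent components:

- a uniform $J_2\in[k_2]$, included in the actions of Agents 1 and 2;
- for each $s\in\{3,\dots,m\}$, a building block with $k=k_s$, $g=\ell$ and a common $N$, whose selected track is denoted by $J_s$.

Put $c\triangleq\sum_{s\ge3}c_s$ and
$$\alpha\triangleq\frac{R_0}{cN+\sqrt N},\qquad\lambda\triangleq\alpha\ell,$$
with $N$ large enough that $\alpha<1$. To obtain $q$, draw a sample of $q^\circ$ and an independent flag $F\sim\mathrm{Bern}(\alpha)$, and replace all of $X_2,\dots,X_m$ by an erasure symbol if $F=0$. Both $q^\circ$ and $q$ are Markov chains.

The agents generate the flags from common randomness, at rate $\mathbb H(F)\le\alpha\log(\mathrm e/\alpha)$. They apply Lemma 1 to each block wherever $F=1$. Agent 1 compresses its messages and routes them along a shortest-path tree of $G$.

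By the law of large numbers, common randomness of rate $\alpha(cN+O(\log N))$ suffices. For fixed $\ell$ and large $N$, this is at most $R_0$. Hence
$$\frac{R_G(q,R_0)}{\alpha}\le\sum_{s=2}^m d_G(s)\log k_s+m^2(\log\ell+6).\tag{1}$$

### C. A target on the fork

The *fork* $T_0$ has edges $\{1,2\}$, $\{2,3\}$ and $\{2,4\}$. Let $a_i,b_j,z_{ij}$, for $i,j\in[3]$, be uniform in the field $\mathbb F_{2^L}$, and let $J,D$ be uniform in $[3]$, all independently. Put $z'_{ij}\triangleq a_ib_j+z_{ij}$, the correlation known in cryptography as oblivious linear evaluation. With $\mathcal E_D\triangleq\{(i,j):i\ne j\text{ or }i=j=D\}$, define $q_L$ by
$$X_1=\Big(J,\sum_{i\ne J}a_i,\sum_{j\ne J}b_j\Big),\qquad X_2=(a,b,z),$$
$$X_3=(a,z),\qquad X_4=\big(D,b,(z'_{ij})_{(i,j)\in\mathcal E_D}\big).$$
This target is Markov on $T_0$. The index $J$ is independent of $(X_2,X_3,X_4)$, and $X_4$ is independent of $a$. Therefore
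$$\mathbb I(X_1;X_3)=\mathbb I(X_1;X_4)=L,\qquad \mathbb I(X_1;X_2)=\mathbb I(X_1;X_3X_4)=2L.\tag{2}$$

**Lemma 2.** $R_*(q_L,\infty)\le4L+\frac23+2\log\frac32$.

*Proof.* Let $K$ be uniform on $[3]\setminus\{J,D\}$, so that $\mathbb I(J;KD)=\frac23$ and $\mathbb I(J;K)=\log\frac32$. Take a code from (F2) for the three actions $J$, $(K,D)$ and $K$. Move its local randomness into $M_0$, so that Agent 1 can compute both messages. Agent 1 sends the first to Agent 4 and the second to Agents 2 and 3. Up to vanishing error, everyone now has $K$, and Agent 4 also has $D$.

At each position, the agents draw the following variables uniformly from common randomness:

- $a_i$, $b_i$ and $z_{ij}$, for all $i\ne K$ and all $j$;
- $z_{KK}$, and $z'_{Kj}$ for $j\ne K$.

Since $K\ne J$, Agent 1 can solve for $a_K$ and $b_K$ from its two sums. It sends $a_K$ to Agent 3, $b_K$ to Agent 4, and both to Agent 2, which takes $4L$ bits.

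Agents 2 and 3 compute $z_{Kj}=a_Kb_j+z'_{Kj}$ for $j\ne K$. Agent 4 can compute every $z'_{ij}$ except $z'_{KK}$, which it does not need because $K\ne D$. The resulting $(a,b,z)$ is uniform given $(J,D,K)$, as required. ∎

## IV. Converse Proofs

### A. An outer bound for every network

A *product decomposition* of $q$ is a random tuple $\mu=(\mu_1,\dots,\mu_m)$ of distributions on the action alphabets such that $\mathbb E(\mu_1\times\cdots\times\mu_m)=q$. Given $\mu$, we always draw the $X_i$ independently from the $\mu_i$. Write $\mu_B\triangleq(\mu_i)_{i\in B}$ and $B_d\triangleq\{i:d_G(i)\ge d\}$. The next lemma adapts the converses of [2], [3] to interactive codes.

**Lemma 3.** *If $R$ is achievable on $G$ with common randomness rate $R_0\le\infty$, then some product decomposition of $q$ satisfies*
$$\mathbb I(X_1;\mu)\le R,\qquad\mathbb I(X;\mu)\le R+R_0,\tag{3}$$
$$\sum_{d\ge1}\mathbb I(X_1;\mu_{B_d})\le R,\tag{4}$$
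$$\sum_{i\ge2}\mathbb I(X_1;\mu_i)+\big[\mathbb I(X;\mu|X_1)-R_0\big]^+\le R.\tag{5}$$

*Proof.* Let $\Pi$ be the transcript, and let $\Pi_B$ consist of the messages sent or received by agents in $B$. Let $\Omega_i$ be the local randomness of Agent $i$, with $X_1^n$ included in $\Omega_1$.

Given $M_0$, the event that $\Pi$ takes a specified value is an intersection of separate conditions on the $\Omega_i$. This is the rectangle property of protocols [7]. Hence, given $(M_0,\Pi)$, the $\Omega_i$ are independent, and the law of $\Omega_i$ depends only on $(M_0,\Pi_{\{i\}})$. The same holds for every prefix of the schedule.

Define
$$\nu_t\triangleq\log|\mathcal M_t|-\mathbb H(M_t|X_1^nM_0\cdots M_{t-1})\ge0,\qquad\nu\triangleq\sum_{t\geq1}\nu_t\le nR+o(n).$$
The chain rule gives
$$\mathbb I(X_1^n;M_0\Pi)\le\nu,\qquad\mathbb I(X^n;M_0\Pi|X_1^n)\le n(R+R_0)-\nu+o(n).$$
For $1\notin B$, expand $\mathbb I(X_1^n;M_0\Pi_B)$ message by message. Messages with a sender in $B$ contribute zero by the rectangle property, and any other message $M_t$ contributes at most $\nu_t$. Each message enters at most one set $B_d$ from outside, and it has only one recipient. Thus
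$$\sum_{d\ge1}\mathbb I(X_1^n;M_0\Pi_{B_d})\le\nu,\qquad\sum_{i\ge2}\mathbb I(X_1^n;M_0\Pi_{\{i\}})\le\nu.$$

Let $Q$ be uniform on $[n]$ and independent of the code, and let $X_Q$ be the tuple of actions at position $Q$. Since $X_1^n$ is i.i.d. and $\mathbb H(X^n)=n\mathbb H(X_Q)+o(n)$, every variable $W$ of the code satisfies
$$n\,\mathbb I(X_{1,Q};WQ)\le\mathbb I(X_1^n;W),\qquad n\,\mathbb I(X_Q;WQ|X_{1,Q})\le\mathbb I(X^n;W|X_1^n)+o(n).$$
Let $\mu_i$ be the conditional law of $X_{i,Q}$ given $(M_0,\Pi,Q)$. It is a function of $(M_0,\Pi_{\{i\}},Q)$. The preceding bounds give (3)–(5) for $(\mu,X_Q)$, up to $o(1)$.

These pairs take values in a fixed compact space, so their laws converge weakly along a subsequence. The limit is a product decomposition of $q$. The bounds pass to the limit because mutual information is lower semicontinuous and
$$\mathbb I(X;\mu|X_1)=\mathbb H(X|X_1)-\sum_{i\ge2}\mathbb E\,\mathbb H(\mu_i)\tag{6}$$
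is continuous. ∎

### B. The last agent of a block learns the selected track

**Lemma 4.** *For every product decomposition of the building block, there is an estimate $\hat J$, depending only on $(\mu_s,X_s)$, such that*
$$\mathbb I(X;\mu)+2\,\mathbb I(X_1;\mu)\ge N\big(c_s+\mathbb P(J\notin D,\ \hat J\ne J)\big).$$

*Proof.* Almost surely, $\mu_1\times\cdots\times\mu_s$ is supported within the support of the target. Since $D$ is part of $X_s$, the actions remain independent given $(\mu,D)$.

Under this conditioning, let $V_{ij}\subseteq\mathbb F_2^N$ be spanned by the rows of all differences of two possible values of $Z_{ij}$. Put $p_{ij}\triangleq1-\dim V_{ij}/N$. Then $Z_{ij}$ has at most $2^{w_{ij}N(1-p_{ij})}$ possible values, so
$$\mathbb I(X;\mu)\ge\mathbb I\big((Z_{ij})_{i,j};\mu\,\big|\,D\big)\ge N\,\mathbb E\sum_{i,j}w_{ij}p_{ij}.\tag{7}$$

By independence, each possible value of $(Z_{ij},A_{ij})$ is consistent with all possible values of $Z_{i-1,j}$. The rows of $Z_{ij}$ are therefore orthogonal to $V_{i-1,j}$, which gives
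$$p_{i-1,j}+p_{ij}\ge1\qquad(3\le i\le s).$$
Likewise, given $(\mu,J)$, every possible $Y$ is orthogonal to $V_{2J}$. Hence $\mathbb H(Y|\mu J)\le N\,\mathbb E\,p_{2J}$, and
$$N\,\mathbb E(1-p_{2J})\le\mathbb I(Y;\mu|J)\le\mathbb I(X_1;\mu).\tag{8}$$

Let $\gamma_j\triangleq\sum_{i=3}^s(p_{i-1,j}+p_{ij}-1)$. Let $\theta_j\triangleq p_{sj}$ for even $s$ and $\theta_j\triangleq1-p_{sj}$ for odd $s$. The sequence $p_{2j},\,1-p_{3j},\,p_{4j},\dots$ ends at $\theta_j$, and its absolute increments sum to $\gamma_j$. Thus
$$|\theta_j-p_{2j}|\le\gamma_j.\tag{9}$$
The choice of the $w_{ij}$ gives $\sum_iw_{ij}p_{ij}=2(s-2)+E_j$, where
$$E_j=\begin{cases}2\gamma_j+p_{2j}+\mathbf 1\{j\in D\}(1-\theta_j),&s\text{ odd},\\ 2\gamma_j+\mathbf 1\{j\notin D\}\,\theta_j,&s\text{ even}.\end{cases}$$
For both parities, (9) implies
$$E_j\ge\sigma\quad(j\in D),\qquad E_j\ge\max\{\theta_j,\ 2p_{2j}-\theta_j\}\quad(j\notin D).$$

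Let $\hat J$ maximize $\theta_j$ over $j\notin D$, with $\hat J=1$ if $D=[k]$. This estimate depends only on $(\mu_s,D)$. If $J\notin D$, then
$$E_J\ge1+(1-\theta_J)-2(1-p_{2J}).$$
If in addition $\hat J\ne J$, then $E_{\hat J}\ge\theta_{\hat J}\ge\theta_J$. In all cases,
$$\sum_jE_j\ge\sigma|D|+\mathbf 1\{J\notin D\}+\mathbf 1\{J\notin D,\ \hat J\ne J\}-2(1-p_{2J}).$$
Taking expectations and applying (7) and (8) proves the lemma. ∎

### C. The lower bound in Theorem 1

Apply Lemma 3 to the target of Section III-B with $R=R_G(q,R_0)$. The actions $X_2$ and $X_3$ both reveal $F$ and are independent given $\mu$. So $F$ is determined by $\mu$, and hence by each $\mu_i$ with $i\ge2$.

Given $F=1$, the tuple $\mu$ is therefore a product decomposition of $q^\circ$. Each mutual information in (3) and (4) is at least $\alpha$ times its value given $F=1$. From now on we condition on $F=1$, so that (3) and (4) hold with $R/\alpha$ and $R_0/\alpha$ in place of $R$ and $R_0$.

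The marginals of $\mu$ give a product decomposition of each block. Let $P_s$ be the probability appearing in Lemma 4 for block $s$. Because the blocks are independent, their bounds add:
$$N\Big(c+\sum_{s\ge3}P_s\Big)\le\mathbb I(X;\mu)+2\,\mathbb I(X_1;\mu)\le cN+\sqrt N+\frac{3R}{\alpha}.$$
By (1), $R/\alpha$ is bounded independently of $N$ and $G$. For large $N$, we thus have $P_s\le1/\ell$. The selected track is a decoy with probability $1/\ell$, so $\mathbb P(\hat J_s\ne J_s)\le2/\ell$. Fano's inequality gives
$$\mathbb I(J_s;\mu_sX_s)\ge(1-2/\ell)\log k_s-1.$$
This also holds for $s=2$, since $X_2$ contains $J_2$.

For $1\notin B$, the Markov chain $X_1-\mu_B-X_B$ and the independence of the $J_s$ imply
$$\mathbb I(X_1;\mu_B)=\mathbb I(X_1;\mu_BX_B)\ge\sum_{s\in B}\mathbb I(J_s;\mu_sX_s).$$
Agent $s$ belongs to exactly $d_G(s)$ of the sets $B_d$, so (4) yields
$$\frac{R_G(q,R_0)}{\alpha}\ge\sum_{s=2}^md_G(s)\big((1-2/\ell)\log k_s-1\big).\tag{10}$$
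Finally, $\ell r_s\le\log k_s\le\ell r_s+1$. Divide (1) and (10) by $\ell$, choose $\ell$ large, and then choose $N$ large. This proves Theorem 1. ∎

### D. The lower bound on the fork

**Lemma 5.** *There is a function $\delta(L)$, vanishing as $L\to\infty$, such that*
$$R_{T_0}(q_L,\infty)\ge4L+\tfrac43+\log\tfrac32-\delta(L).$$

*Proof.* We may assume that $L\ge4$ and $R_{T_0}(q_L,\infty)\le4L+2$, since $\frac43+\log\frac32<2$. Take an optimal sequence of codes and move all local randomness into $M_0$.

For $i\in\{2,3,4\}$, let $W_i$ collect the messages that Agent $i$ receives from its parent, and let $R_i$ be their rate. Then $(M_0,W_i)$ determines $X_i^n$. Because the network is the fork, $(M_0,W_2)$ also determines $W_3$ and $W_4$.

By (2), both $nR_2$ and $\mathbb H(W_3W_4|M_0)$ are at least $2nL-o(n)$. Hence, for large $n$,
$$\mathbb I(W_3;W_4|M_0)\le n(R_3+R_4)-2nL+o(n)\le3n.\tag{11}$$

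*Step 1: Reduction to one position.* We use a randomized form of the wringing technique [8]. Let $\pi$ be a uniform permutation of $[n]$, and let $t$ be uniform on $[h]$, where $h=\lceil n/\sqrt L\rceil$. They are independent of each other and of the code. Put $Q=\pi(t)$ and
$$U_i\triangleq(M_0,\pi,t,X_{i,\pi(1)},\dots,X_{i,\pi(t-1)}),\qquad i\in\{3,4\}.$$
The chain rule and (11) give
$$\mathbb I(X_{3,Q};X_{4,Q}|U_i)\le\frac1h\,\mathbb I(W_3;W_4|M_0)\le3\sqrt L.\tag{12}$$
Each action in $U_i$ has at most $2^{12L}$ values. Given $t$ and $\pi(1),\dots,\pi(t-1)$, the index $Q$ is uniform on the remaining positions. Since $X_1^n$ is i.i.d. and independent of $M_0$,
$$\mathbb I(X_{1,Q};U_i)\le\frac{12L(h-1)}{n-h+1}\le24\sqrt L.\tag{13}$$
The same independence gives
$$R_i\ge\mathbb I(X_{1,Q};U_iX_{i,Q})\quad(i=3,4),\qquad R_2\ge\mathbb I(X_{1,Q};U_4X_{2,Q}X_{4,Q}).\tag{14}$$

Couple $X_Q$ with some $X\sim q_L$ so that $\mathbb P(X\ne X_Q)\to0$ as $n\to\infty$. By Fano's inequality, replacing $X_Q$ by $X$ changes (12)–(14) by amounts that vanish with $n$ for fixed $L$. We make this replacement and omit these terms.

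*Step 2: Recovering an index outside $\{J,D\}$.* Let $U$ be $U_3$ or $U_4$, and put $\tau=2^{-L/4}$. Call a value of $a_i$ or $b_j$ *light* if its probability given $U$ is at most $\tau$, and *heavy* otherwise. Given $U$, each variable has at most $1/\tau$ heavy values. We use the following consequence of data processing, valid for any laws $P,P'$ and event $\mathcal A$:
$$P(\mathcal A)\le\frac{\mathbb D(P\|P')+1}{\log(1/P'(\mathcal A))}.\tag{15}$$

First consider the event that the second component of $X_1$ is a sum of heavy values of the two $a_i$ with $i\ne J$. If $X_1$ and $U$ were independent, its probability would be at most $\tau^{-2}2^{-L}=2^{-L/2}$. By (13) and (15), its true probability is $O(L^{-1/2})$. Outside this event, some $a_i$ with $i\ne J$ is light. The same argument applies to $b$.

Next fix $(i,j)$, and consider the event that $(i,j)\in\mathcal E_D$, both $a_i$ and $b_j$ are light, and $z'_{ij}=a_ib_j+z_{ij}$. The equation always holds under the true law. Let $P'$ instead draw $X_3$ and $X_4$ independently given $U$.

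View $(a_i,z_{ij})$ as a point of the plane and $(b_j,z'_{ij})$ as a line, so that the equation expresses incidence. Given $U$, let $\phi$ be the law of the point restricted to light $a_i$. Let $\psi$ be the law of the line restricted to light $b_j$ and $(i,j)\in\mathcal E_D$. Both have total mass at most one and atoms at most $\tau$. Distinct lines share at most one point, so the Cauchy–Schwarz argument of [9] gives
$$\Big(\sum_{v}\phi(v)\sum_{\Lambda\ni v}\psi(\Lambda)\Big)^2\le\sum_{\Lambda,\Lambda'}\psi(\Lambda)\psi(\Lambda')\,\phi(\Lambda\cap\Lambda')\le2\tau.$$
The event thus has $P'$-probability at most $\sqrt{2\tau}$. By (12) and (15), its true probability is $O(L^{-1/2})$.

Outside all these events, the sets of light indices of $a$ and of $b$ each contain an element other than $J$, and their Cartesian product avoids $\mathcal E_D$. Both sets must then be the same singleton, lying outside $\{J,D\}$. Therefore, for $i\in\{3,4\}$, there is a function $K_i\in[3]$ of $(U_i,X_i)$ such that
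$$\mathbb P(K_i\in\{J,D\})=O(L^{-1/2}).$$

*Step 3: The cost of that index.* Since $J$ is independent of $(X_2,X_3,X_4)$, (2) and (14) yield
$$R_3\ge L+\mathbb I(J;K_3),\qquad R_4\ge L+\mathbb I(J;K_4D),\qquad R_2\ge2L+\mathbb I(J;K_4D).$$
Suppose that $K\notin\{J,D\}$ almost surely. Then $\mathbb H(J|K)\le1$, so $\mathbb I(J;K)\ge\log\frac32$.

Given $D=d$, the variable $K$ is binary and is forced whenever $J\ne d$. The information $\mathbb I(J;K|D=d)$ is convex and symmetric in the law of $K$ given $J=d$. It is thus minimized by the uniform law, where it equals $\frac23$. Hence $\mathbb I(J;KD)\ge\frac23$.

By continuity in the law of $(J,D,K)$, these two bounds hold for $K_3$ and $K_4$ up to terms that vanish as $L\to\infty$. Summing the three rates proves the lemma. ∎

### E. Proof of Theorem 2

*Sufficiency in (a).* Take $\mu$ from Lemma 3 for the complete graph, and put $\beta_i\triangleq\mathbb I(X_i;\mu_i|X_1)$. The actions $X_2,\dots,X_m$ are independent given $X_1$, so (6) gives $\sum_i\beta_i=\mathbb I(X;\mu|X_1)$.

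Allocate independent common randomness of rate $R_{0,i}\le\beta_i$ to link $i$, with $\sum_iR_{0,i}=\min\{R_0,\sum_i\beta_i\}$. Apply (F1) with $U=\mu_i$, reduced to a finite alphabet by Carathéodory's theorem. Link $i$ then needs rate $\mathbb I(X_1;\mu_i)+\beta_i-R_{0,i}$. The outputs are independent given $X_1^n$, so these codes jointly achieve $q$. By (5), their rates sum to at most $R_*(q,R_0)$.

*Necessity in (a).* Suppose that $T$ contains a path $1,u,v$. Place on it a three-agent chain from Corollary 1(b) with ratio greater than one, and make all other actions constant. This target is Markov on $T$.

Deleting the two edges of the path splits $T$ into three components. Treating each component as one agent turns any code on $T$ into a code on the matched line, at no greater cost. The complete graph contains the strictly cheaper swapped line.

*Sufficiency in (b).* The tree is a union of paths that meet only at Agent 1. Apply (F2) independently on each path. By the Markov property, the total rate is $\sum_{i\ge2}\mathbb I(X_1;X_i)$. By (5) and data processing, no network does better.

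*Necessity in (b).* Since $\frac23-\log\frac32>0.08$, Lemmas 2 and 5 give $R_{T_0}(q_L,\infty)>R_*(q_L,\infty)$ for large $L$.

Suppose that an agent $v\ne1$ of $T$ has at least two children. Assign the actions of $q_L$ to Agent 1, to $v$, and to two of its children. Let the agents strictly between 1 and $v$ copy $X_1$, and make all other actions constant. The resulting target $q$ is Markov on $T$.

Each of the $d_T(v)-1$ edges between Agent 1 and the parent of $v$ must carry rate at least $\mathbb H(X_1)$. By merging components as above, the three edges that join $v$ to its parent and to the chosen children must carry a total rate of at least $R_{T_0}(q_L,\infty)$. Consequently,
$$\begin{aligned}R_T(q,\infty)&\ge(d_T(v)-1)\,\mathbb H(X_1)+R_{T_0}(q_L,\infty)\\&>(d_T(v)-1)\,\mathbb H(X_1)+R_*(q_L,\infty)\ \ge\ R_*(q,\infty).\end{aligned}$$
This completes the proof. ∎
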